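# Almost Sure Adaptation of a Regularised Cauchy-Transformation Kernel Density Estimator to Unknown Smoothness and Unknown Polynomial Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a regularised Cauchy-transformation kernel density estimator whose kernel and bandwidth are chosen from the data alone. Suppose that the density is Hölder of order $s>0$ and that the strong mixing coefficients are $O(k^{-a})$ for some $a>0$, with $s$ and $a$ both unknown. Then the uniform error on the real line is almost surely $O(n^{-\rho+\varepsilon})$ for every $\varepsilon>0$, where $\rho=\min\{s/(2s+1+1/a),\ as/((a+1)(s+1))\}$. For rational $s$ and $a$, a power of $\log n$ replaces $n^\varepsilon$. No estimator has a better exponent for all such processes, and none can replace $n^\varepsilon$ by one factor $n^{o(1)}$ for all real $s$ and $a$. The rates hold process by process, and we show that they cannot hold uniformly over the corresponding classes. The estimator is also uniformly strongly consistent for uniformly continuous densities when the mixing coefficients are $O((\log k)^{-1-\kappa})$ for some $\kappa>0$.

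**Keywords:** kernel density estimator, Cauchy-transformation, strong mixing, bandwidth selection, convergence rate, individual lower bound.

## 1 Introduction

Let $X_1,X_2,\dots$ be real random variables with common distribution function $F$ and density $f$. Their strong mixing coefficients are

$$\alpha(k)=\sup_{j\ge1}\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(X_i,\,i\le j),\ B\in\sigma(X_i,\,i\ge j+k)\};$$

see Bradley [5]. We write $F_n$ for the empirical distribution function and $\|\cdot\|$ for the supremum norm on $\mathbb R$.

Almost sure uniform convergence of the kernel estimator

$$\frac1{nh}\sum_{j=1}^nK\Big\{\frac{x-X_j}{h}\Big\}\tag{1.1}$$

under strong mixing has been studied by Cai and Roussas [6], Liebscher [15] and Hansen [11], among others. Lovas and Tukora [16] give deviation bounds for a median-of-means version. In these works the bandwidth is deterministic, and a good choice requires information about the process.

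For independent data, the method of Lepski [13] adapts to unknown smoothness in the supremum norm (Giné and Nickl [9]). For dependent data, Lerasle [14], Asin and Johannes [4] and Ammous, Dedecker and Duval [2] obtain adaptation in $L^2$. They assume sufficiently fast mixing: the exponent must exceed 3 for the $\beta$-mixing result of [14], and 5 for the $\alpha$-mixing result of [2]. For general ergodic data no density estimator is universally consistent (Adams and Nobel [1]), although $L^1$ consistency is possible when a bound on the variation of $f$ is known (Nobel, Morvai and Kulkarni [17]).

Following Ruppert and Cline [19], Horng [12] proposed the estimator

$$\frac{\hat T'(x)}{nh}\sum_{j=1}^nK\Big\{\frac{\hat T(x)-\hat T(X_j)}h\Big\},\qquad \hat T=\tan[\pi(F_n-\tfrac12)].\tag{1.2}$$

The main results of [12] assert uniform strong consistency and the rate $h^2+\sqrt{\log\log n}/(\sqrt n\,h)$ for twice differentiable $f$. At the best bandwidth this rate is $(\log\log n/n)^{1/3}$.

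Formula (1.2) needs a repair. Since $F_n$ is a step function, $\hat T'$ vanishes wherever it exists. Nor is it enough to read $\hat T'$ as $\pi(1+\hat T^2)$ times (1.1). To see this, suppose that $K\ge0$, $K(0)>0$ and there are no ties. At the smallest observation $1+\hat T^2=\sin^{-2}(\pi/n)\ge n^2/\pi^2$, and both kernel sums contain the term $K(0)$. The estimate there is at least $K(0)^2/(\pi h^2)$, which tends to infinity as $h\to0$.

We therefore replace $F_n$ by a smoothed distribution function of truncated data. Fix $M\ge0$, let $W_j=\max\{-M,\min(X_j,M)\}$, and put

$$G_n(x)=\frac12+\frac1{\pi n}\sum_{j=1}^n\arctan(x-W_j),\qquad T_n=\tan[\pi(G_n-\tfrac12)].\tag{1.3}$$

With a kernel $K_r$ of order $r$, define

$$\hat f_n(x;r,h)=\frac{T_n'(x)}{nh}\sum_{j=1}^nK_r\Big\{\frac{T_n(x)-T_n(X_j)}h\Big\}.\tag{1.4}$$

The choice $M=0$ gives (1.1), so our results also cover the ordinary kernel estimator.

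Our main contribution is a rule for choosing $r$ and $h$. It attains the best possible almost sure exponent for every Hölder order and every polynomial mixing rate at once, with no prior bound on either. We know of no earlier estimator with this property. The rule combines pairwise comparisons, as in [13], with the elimination of refuted hypotheses from a countable list, as in Gold [10].

Section 2 defines the rule and states the results, including an application to the hazard function. Section 3 contains the proofs, and Section 4 concludes.

## 2 Uniform Consistency

We use the following assumptions.

**(C1)** The $X_i$ are identically distributed with a continuous density $f$.

**(C2)** For each integer $r\ge1$, the kernel $K_r$ is continuous, has bounded variation and vanishes outside $[-\frac12,\frac12]$. Also $\int K_r=1$ and $\int u^kK_r(u)\,du=0$ for $1\le k<r$.

**(C3)** $\alpha(k)=O((\log k)^{-1-\kappa})$ for some $\kappa>0$.

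Since $\alpha$ is nonincreasing, the mixing condition (A3) of [12] implies $\alpha(k)=O((\log k)^{-2})$, and hence (C3).

For $s>0$ and $l=\lceil s\rceil-1$, let

$$\|g\|_s=\sum_{k=0}^l\|g^{(k)}\|+\sup_{x\ne y}\frac{|g^{(l)}(x)-g^{(l)}(y)|}{|x-y|^{s-l}}.$$

For $s,a>0$, let $\mathcal P(s,a)$ be the class of sequences satisfying (C1), $\|f\|_s<\infty$ and $\alpha(k)=O(k^{-a})$. Put

$$\rho(s,a)=\begin{cases}\dfrac{as}{(a+1)(s+1)},&0<a\le1,\\[3mm]\dfrac{s}{2s+1+1/a},&a>1.\end{cases}\tag{2.1}$$

This function is continuous and strictly increasing in each variable.

**The selection rule.** Let $\mathcal H$ be the set of sequences $n^{-b}\log^d(n+1)$, with $b,d$ rational, that tend to zero. Let $\mathcal R$ consist of $\mathcal H$ and the constant sequence 1. Fix a list $(r_j,h_j,\tau_j)_{j\ge1}$ of all triples $(r,h,c\tau)$, where $r\ge1$ is an integer, $h\in\mathcal H$, $\tau\in\mathcal R$ and $c>0$ is rational. Each triple is to occur infinitely often. Write

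$$f_{k,j}=\hat f_k(\cdot\,;r_j,h_j(k)),$$

which is computed from $X_1,\dots,X_k$. Given $n$ observations, proceed as follows.

1. *Retain* an index $j\le n$ if $\|f_{k,j}-f_{l,j}\|\le\tau_j(k)$ whenever $j\le k\le l\le n$.
2. Examine the retained indices in increasing order. *Accept* $j$ if $\|f_{n,j}-f_{n,i}\|\le\tau_j(n)+\tau_i(n)$ for every index $i$ already accepted.
3. Let $\hat\jmath$ be the first accepted index at which $\tau_j(n)$ is smallest, and set $f_n^*=f_{n,\hat\jmath}$.

The index $n$ is always retained and the first retained index is always accepted, so $f_n^*$ is well defined. It is an estimator of the form (1.4).

The first theorem concerns a single sample path and needs no mixing.

**Theorem 2.1.** *Assume (C1) and (C2). On every sample path for which $F_n\to F$ pointwise, and for all $r\ge1$, $h\in\mathcal H$ and $\tau\in\mathcal R$,*

$$\limsup_{n\to\infty}\frac{\|f_n^*-f\|}{\tau(n)}\le5\limsup_{n\to\infty}\frac{\|\hat f_n(\cdot\,;r,h(n))-f\|}{\tau(n)}.\tag{2.2}$$

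**Remark 1.** The hypothesis $F_n\to F$ holds almost surely for every stationary ergodic sequence. Thus $f_n^*$ inherits every rate in $\mathcal R$ achieved by a listed kernel and bandwidth, whatever the type of dependence. Taking $\tau=1$ shows that it also inherits consistency. The proof is unchanged if one adds countably many positive null sequences to $\mathcal H$ and countably many positive, eventually nonincreasing sequences to $\mathcal R$.

The next theorem is the main result.

**Theorem 2.2.** *Assume (C1) and (C2). The following statements hold almost surely.*

*(a) If $f$ is uniformly continuous and (C3) holds, then $\|f_n^*-f\|\to0$.*

*(b) If the sequence belongs to $\mathcal P(s,a)$, then*

$$\|f_n^*-f\|=O(n^{-\rho(s,a)+\varepsilon})\quad\text{for every }\varepsilon>0.\tag{2.3}$$

*(c) If it belongs to $\mathcal P(s,a)$ with $s$ and $a$ rational, then*

$$\|f_n^*-f\|=\begin{cases}O(n^{-\rho(s,a)}\log^4n),&a\le1,\\ O((\log n/n)^{\rho(s,a)}),&a>1.\end{cases}\tag{2.4}$$

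*(d) Suppose that it belongs to $\mathcal P(s,a)$ with $s$ rational, $a\ge2$ and $a>1+1/s$. If the pairs $(X_i,X_j)$, $i\ne j$, have uniformly bounded densities, then*

$$\|f_n^*-f\|=O((\log n/n)^{s/(2s+1)}).\tag{2.5}$$

**Remark 2.** The smoothness assumptions of [12, Theorem 2.2] imply $\|f\|_2<\infty$, and the argument given there uses a lemma that requires $a>3$. In that range $\rho(2,a)>3/8$, compared with the exponent $1/3$ in [12]. In fact $\rho(2,a)>1/3$ for every $a>1$. The rate (2.5) is the classical one for independent data.

We now show in what sense Theorem 2.2 is best possible. Since it holds process by process, the relevant lower bounds must concern one fixed process. A minimax bound, in which the process changes with $n$, would not suffice.

**Theorem 2.3.** *Let $\tilde f_n$ be any sequence of estimators based on $X_1,\dots,X_n$.*

*(a) Let $s,a>0$ and $0<b_n=o(n^{-\rho(s,a)})$. There is a strictly stationary sequence in $\mathcal P(s,a)$ for which*

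$$P\Big\{\limsup_{n\to\infty}\|\tilde f_n-f\|/b_n=\infty\Big\}\ge\frac18.\tag{2.6}$$

*(b) Let $\lambda_n=n^{o(1)}$. There are $s>0$, $a\in(0,1)$ and a strictly stationary sequence in $\mathcal P(s,a)$ for which (2.6) holds with $b_n=\lambda_nn^{-\rho(s,a)}$.*

*(c) Let $s_1>s_2>0$ and $0<a_1<a_2\le1$. There are $L,\varepsilon>0$ with the following property. For each large $n$, there are $i\in\{1,2\}$ and a strictly stationary sequence with $\|f\|_{s_i}\le L$ and $\alpha(k)\le k^{-a_i}$ for all $k$, such that*

$$P\{\|\tilde f_n-f\|\ge n^{-\rho(s_i,a_i)+\varepsilon}\}\ge\tfrac14.$$

**Remark 3.** Part (a) shows that the exponent in (2.3) is optimal. With $s=3$ and $a=1/2$, it also shows that no estimator has the rate asserted in [12] under the mixing condition (A3) stated there. Part (b) shows that no estimator satisfies (2.4) for all real parameters, even with larger logarithmic factors. Part (c) shows that uniform adaptation can cost a power of $n$ for just two classes, whereas almost sure adaptation to all classes costs nothing in the exponent.

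As an application, estimate the hazard function $H=f/(1-F)$ by $H_n^*=f_n^*/(1-F_n)$.

**Theorem 2.4.** *If $F(x_0)<1$, each statement of Theorem 2.2 holds, under the same assumptions, with $\sup_{x\le x_0}|H_n^*(x)-H(x)|$ in place of $\|f_n^*-f\|$.*

Some restriction on $x$ is needed, since $1-F_n$ vanishes beyond the largest observation.

## 3 Proofs

We first prove four lemmas. The letter $C$ denotes constants that do not depend on $n$, $h$ or the sample. For an interval $I$ of length $|I|$, put

$$Y_i(I)=1_I(X_i)-P(X_1\in I),\qquad S_n(I)=\sum_{i=1}^nY_i(I),\qquad\omega_n(h)=\frac1n\sup_{|I|\le h}|S_n(I)|.$$

**Lemma 3.1.** *Assume (C1) and (C2), and fix $r$.*

*(i) If $f$ is uniformly continuous, then*

$$\|\hat f_n(\cdot\,;r,h)-f\|\le\beta(h)+C\omega_n(h)/h,\tag{3.1}$$

*where $\beta$ is deterministic and $\beta(h)\to0$ as $h\to0$. If $\|f\|_s<\infty$ and $s\le r$, one may take $\beta(h)=Ch^s$.*

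*(ii) For every compactly supported Lipschitz function $\varphi$,*

$$\Big|\int\varphi(x)\hat f_n(x;r,h)\,dx-\int\varphi\,dF_n\Big|\le C_\varphi h.$$

**Proof.** Write $T=T_n$. Since $\arctan T(x)$ is the average of the numbers $\arctan(x-W_j)$, we have $|T(x)-x|\le M$. Differentiation gives

$$T'=(1+T^2)w,\qquad w(x)=\frac1n\sum_{j=1}^n\frac1{1+(x-W_j)^2}.$$

The inequality $1+u^2\le2(1+v^2)(1+(u-v)^2)$ now yields $B^{-1}\le T'\le B$, where $B=2+8M^2$.

Also $|w^{(k)}(x)|\le C_k/(1+x^2)$ for every $k$. If $T',\dots,T^{(k)}$ are bounded, the derivatives of $1+T^2$ of order at most $k$ are $O(1+x^2)$, so Leibniz's rule bounds $T^{(k+1)}$. By induction, each derivative of positive order of $T$, and hence of $T^{-1}$, has a bound depending only on the order and on $M$.

For fixed $x$, the function $y\mapsto K_r\{(T(x)-T(y))/h\}$ has the same total variation as $K_r$ and vanishes outside an interval of length $Bh$. By integration by parts, its integral against $F_n-F$ is at most $C\omega_n(Bh)\le C\lceil B\rceil\omega_n(h)$ in absolute value.

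Next let $g=(f/T')\circ T^{-1}$. A change of variable gives

$$\frac{T'(x)}h\int K_r\Big\{\frac{T(x)-T(y)}h\Big\}f(y)\,dy-f(x)=T'(x)\int K_r(u)\{g(T(x)-hu)-g(T(x))\}\,du.$$

A uniformly continuous density is bounded. Hence the bounds on $T$ give $g$ a deterministic modulus of continuity, and (3.1) follows. They also give $\|g\|_s\le C\|f\|_s$. Taylor's formula and (C2) then allow $\beta(h)=Ch^s$.

For (ii), the first integral equals

$$\frac1n\sum_{j=1}^n\int K_r(u)\,\varphi\big(T^{-1}(T(X_j)+hu)\big)\,du,$$

and $T^{-1}$ is Lipschitz with constant $B$. ∎

Put $\gamma(q)=\alpha(q)\log^2(1/\alpha(q))$, with $\gamma(q)=0$ if $\alpha(q)=0$. The next lemma bounds a dependence coefficient of the type introduced by Dedecker and Prieur [7]. The use of random signs is borrowed from Rio [18].

**Lemma 3.2.** *Assume (C1). Let $\mathcal G=\sigma(X_1,\dots,X_t)$ and $i,i'\ge t+q$. Let $\nu$ be the conditional law of $(X_i,X_{i'})$ given $\mathcal G$, minus its unconditional law. Then*

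$$E\sup_{I,J}|\nu(I\times J)|\le C\gamma(q),$$

*where $I$ and $J$ range over all intervals and $C$ is absolute.*

**Proof.** We may assume $\alpha(q)>0$. Let $(A_k)$ be a finite measurable partition of $\mathbb R^2$, and let $(\epsilon_k)$ be independent symmetric signs. Jensen's inequality gives

$$\max_k|\nu(A_k)|\le E_\epsilon\Big|\sum_k\epsilon_k\nu(A_k)\Big|.$$

For fixed signs put $g=\sum_k\epsilon_k1_{A_k}$. By the covariance inequality for bounded variables,

$$E\Big|\int g\,d\nu\Big|=\operatorname{Cov}\Big(\operatorname{sign}\int g\,d\nu,\ g(X_i,X_{i'})\Big)\le4\alpha(q).$$

Therefore $E\max_k|\nu(A_k)|\le4\alpha(q)$.

For $0\le l\le m$, take nested partitions of $\mathbb R$ into $2^l$ intervals of equal $F$-measure. An interval made of cells of level $m$ is a disjoint union of at most two cells from each level. Hence the expected maximum of $|\nu|$ over products of two such intervals is at most $16(m+1)^2\alpha(q)$.

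Every rectangle lies between two such products whose unconditional probabilities differ by at most $4\cdot2^{-m}$. Passing to all rectangles therefore adds at most $4\cdot2^{-m}$. Take $m=\lceil\log_2(1/\alpha(q))\rceil$. ∎

The following bound uses a blocking argument like the one behind the Fuk–Nagaev inequalities in [18, Chapter 6]. Lemma 3.2 lets one remainder term serve all intervals.

**Lemma 3.3.** *Assume (C1). Let $q_n$ be positive integers that are constant on each range $2^k\le n<2^{k+1}$. Put*

$$v_n(h)=\sup_{|I|\le h}\ \sup_{t\ge0}\frac1{q_n}\operatorname{Var}\sum_{i=t+1}^{t+q_n}Y_i(I),\qquad\mu_n=\frac{q_n\log n}n+\gamma(q_n)\log n\,(\log\log n)^2.$$

*Almost surely, for all large $n$ and all $0<h\le\infty$,*

$$\omega_n(h)\le C\Big\{\sqrt{v_n(h)\log n/n}+\mu_n\Big\}.\tag{3.2}$$

**Proof.** Write $q=q_n$ and $Z_j(I)=\sum_{i=(j-1)q+1}^{jq}Y_i(I)$. Let $\mathcal G_j=\sigma(X_i,\,i\le jq)$, which is trivial for $j\le0$. For $i,i'$ in the $j$th block, let $D_{ii'}$ be the supremum in Lemma 3.2 with $\mathcal G=\mathcal G_{j-2}$. Set

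$$\Delta_j=\frac1q\sum_{i,i'}D_{ii'},\qquad R_n=\sum_{j\le n/q}\Delta_j.$$

Then $\Delta_j$ is $\mathcal G_{j-2}$-measurable and $E\Delta_j\le Cq\gamma(q)$. The maximum of $R_n$ over $2^k\le n<2^{k+1}$ thus has mean at most $C2^k\gamma(q)$. Since $\sum_k1/(k\log^2k)<\infty$, Markov's inequality and the Borel–Cantelli lemma give

$$R_n\le Cn\mu_n\quad\text{for all large }n,\text{ almost surely}.\tag{3.3}$$

Fix $I$ and let $v=v(I)=q^{-1}\sup_jEZ_j(I)^2$. Expanding the products $Y_iY_{i'}$ shows that

$$|E(Z_j\mid\mathcal G_{j-2})|\le\Delta_j,\qquad E(Z_j^2\mid\mathcal G_{j-2})\le qv+3q\Delta_j.$$

We have $|Z_j|\le q$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence, for $0<\lambda\le1/q$,

$$E(e^{\pm\lambda Z_j}\mid\mathcal G_{j-2})\le\exp(\lambda^2qv+4\lambda\Delta_j).$$

It follows that the product of $\exp(\pm\lambda Z_j-\lambda^2qv-4\lambda\Delta_j)$ over the even $j\le n/q$ has mean at most one. The same holds for the odd $j$. The incomplete last block contributes at most $q$ to $|S_n(I)|$. So, with probability at least $1-4n^{-5}$,

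$$|S_n(I)|\le\lambda nv+4R_n+10\lambda^{-1}\log n+q.$$

Choose $\lambda=\min\{1/q,\sqrt{\log n/(nv)}\}$.

Divide $\mathbb R$ into $n$ intervals of $F$-measure $1/n$, called cells. There are at most $n^2$ unions of consecutive cells. By (3.3) and the Borel–Cantelli lemma, almost surely for large $n$, each such union satisfies

$$|S_n(I)|\le C\{\sqrt{nv(I)\log n}+n\mu_n\}.$$

A single cell has $v(I)\le q/n$, so it contains at most $Cn\mu_n$ observations. An arbitrary interval differs from the union of the cells it contains by a subset of at most two cells. This proves (3.2). ∎

The last lemma is the inductive step for the lower bounds. Markov chains with long holding times are a familiar source of extremal mixing examples; see Doukhan, Massart and Rio [8]. Call a density *smooth* if $\|f\|_s<\infty$ for every $s$.

**Lemma 3.4.** *Let $(X_i)$ be strictly stationary with a smooth density $f$, and let $\tilde f_n$ be any estimators. Let $h,\delta,p>0$ and $q\ge1$ depend on $n$ in such a way that*

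$$h\to0,\qquad\delta h\le p=o(h),\qquad(1+n/q)\,\delta^2h^2/p\to0.\tag{3.4}$$

*For each large $n$ there is a strictly stationary sequence $(\bar X_i)$, on an extension of the probability space, with a smooth density $\bar f$ and mixing coefficients $\bar\alpha$, such that*

$$P(\bar X_i\ne X_i)\le2p,\qquad P\{\|\tilde f_n(\bar X_1,\dots,\bar X_n)-\bar f\|\ge\delta/4\}\ge\tfrac14.$$

*Moreover, one of the following holds.*

*(I) $\bar f=f$, and $\bar\alpha(t)\le\alpha(t)+pe^{-t/q}$ for all $t$.*

*(II) $\|\bar f-f\|\le C\delta$, $\|\bar f-f\|_s\le C\delta h^{-s}$, and $\bar\alpha(t)\le\alpha(t)+(p-\delta h)e^{-t/q}$ for all $t$. Here $C$ may depend on $f$ and is uniform for $s$ in bounded sets.*

**Proof.** Choose $z$ with $f(z)>0$ and a smooth density $\phi$ supported in $[0,1]$. Put

$$\psi(x)=h^{-1}\phi((x-z)/h),\qquad g=(f-p\psi)/(1-p).$$

Since $p=o(h)$, the function $g$ is a density for large $n$. Its total variation distance from $f$ is at most $p$. Apply a fixed maximal coupling to each $X_i$, using independent auxiliary randomness. This gives variables $U_i$ with density $g$ and $P(U_i\ne X_i)\le p$. Let $V_i$ be independent variables with density $\psi$, independent of everything so far.

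For $\theta\in\{p,\,p-\delta h\}$, take a further independent Markov chain $(\xi_i)$ on $\{0,1\}$. It starts from the Bernoulli($\theta$) law. At each step it is redrawn from that law with probability $1/q$, and otherwise it keeps its value. Its mixing coefficient at lag $t$ is $\theta(1-\theta)(1-1/q)^t\le\theta e^{-t/q}$.

Set $\bar X_i=U_i$ if $\xi_i=0$, and $\bar X_i=V_i$ otherwise. This sequence is strictly stationary, and $P(\bar X_i\ne X_i)\le2p$. Mixing coefficients are subadditive when independent sequences are combined coordinatewise [5, Section 5]. Hence $\bar\alpha(t)\le\alpha(t)+\theta e^{-t/q}$.

The marginal density is $(1-\theta)g+\theta\psi$. For $\theta=p$ it equals $f$, which gives (I). For $\theta=p-\delta h$ it equals

$$f+\frac\delta{1-p}\{hf-\phi((\cdot-z)/h)\},$$

which gives (II). As $\|\phi\|\ge1$, the two densities are at least $\delta/2$ apart for large $n$.

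It remains to choose $\theta$. The redrawing times have the same law for both values, and the expected number of draws up to time $n$ is at most $1+n/q$. The Kullback–Leibler divergence of Bernoulli($p-\delta h$) from Bernoulli($p$) is at most $\delta^2h^2/(p(1-p))$. Given the chain, the law of $(\bar X_i)$ does not depend on $\theta$. By (3.4) and Pinsker's inequality, the two laws of $(\bar X_1,\dots,\bar X_n)$ are therefore within $1/2$ in total variation for large $n$.

An estimate cannot be at distance less than $\delta/4$ from both densities. So the two error probabilities sum to at least $1/2$, and one of them is at least $1/4$. ∎

**Proof of Theorem 2.1.** Call $j$ *permanent* if it is retained at every time $n\ge j$. An index that once fails Step 1 fails it at all later times.

We first show that a permanent index satisfies

$$\|f_{k,j}-f\|\le\tau_j(k)\quad\text{for all }k\ge j.\tag{3.5}$$

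Let $\varphi$ be a compactly supported Lipschitz probability density. For $l\ge k$, Step 1 gives $|\int\varphi\,(f_{k,j}-f_{l,j})|\le\tau_j(k)$. As $l\to\infty$ we have $h_j(l)\to0$ and $F_l\to F$, so Lemma 3.1(ii) gives $\int\varphi f_{l,j}\to\int\varphi f$. Hence $|\int\varphi\,(f_{k,j}-f)|\le\tau_j(k)$. Since $f_{k,j}-f$ is continuous, letting $\varphi$ concentrate at a point proves (3.5).

Now fix a permanent $j$. Only finitely many indices precede it, so for large $n$ every retained $i<j$ is permanent. By (3.5), each such $i$ satisfies $\|f_{n,j}-f_{n,i}\|\le\tau_j(n)+\tau_i(n)$. Thus $j$ is accepted for all large $n$. Any two accepted indices satisfy the inequality of Step 2, so

$$\|f_n^*-f_{n,j}\|\le\tau_{\hat\jmath}(n)+\tau_j(n)\le2\tau_j(n)\quad\text{for all large }n.\tag{3.6}$$

Finally, suppose that the upper limit on the right of (2.2) is finite, and let $c$ be a larger rational number. The triple $(r,h,2c\tau)$ occurs infinitely often in the list. Choose an occurrence $j$ so late that $\tau$ is nonincreasing from $j$ on and $\|f_{k,j}-f\|\le c\tau(k)$ for all $k\ge j$. For $j\le k\le l$ we then have

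$$\|f_{k,j}-f_{l,j}\|\le c\tau(k)+c\tau(l)\le\tau_j(k).$$

So $j$ is permanent, and (3.6) gives $\|f_n^*-f\|\le5c\tau(n)$ for large $n$. Letting $c$ decrease to the upper limit proves (2.2). ∎

**Proof of Theorem 2.2.** In each case $f$ is bounded.

*Part (a).* Take $q_n\asymp\sqrt n$ in Lemma 3.3. Since $v_n(\infty)\le q_n$, condition (C3) gives

$$\|F_n-F\|\le\omega_n(\infty)=O((\log n)^{-\kappa}(\log\log n)^4)\quad\text{almost surely}.\tag{3.7}$$

Thus Theorem 2.1 applies, both here and in the remaining parts. Take $h(n)=\log^{-d}(n+1)$ with rational $0<d<\kappa$. By (3.1) and (3.7), the estimator $\hat f_n(\cdot\,;1,h(n))$ is uniformly consistent. Now use (2.2) with $\tau=1$.

*Part (c).* Fix $r\ge s$ and take $q_n\asymp n^{1/(a+1)}$. Then $\mu_n=O(n^{-a/(a+1)}\log^4n)$. Lemmas 3.1 and 3.3 give, almost surely for large $n$,

$$\|\hat f_n(\cdot\,;r,h)-f\|\le C\Big\{h^s+\frac1h\sqrt{\frac{v_n(h)\log n}n}+\frac{n^{-a/(a+1)}\log^4n}h\Big\}.\tag{3.8}$$

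For $|I|\le h\le1$, the covariance of $Y_i(I)$ and $Y_{i+t}(I)$ is at most $\min\{\|f\|h,\alpha(t)\}$ in absolute value. Hence

$$v_n(h)\le Ch+C\sum_{t=1}^{q_n}\min(h,t^{-a}).$$

If $a>1$, this gives $v_n(h)\le Ch^{1-1/a}$. Choose $h\sim(\log n/n)^{1/(2s+1+1/a)}$. The first two terms of (3.8) are then of order $(\log n/n)^{\rho(s,a)}$. The third is of smaller order, because $a>1$ implies

$$\frac{s+1}{2s+1+1/a}<\frac a{a+1}.$$

If $a\le1$, then $v_n(h)\le Cq_n^{1-a}\log n$, so the third term of (3.8) dominates the second. The choice $h=n^{-a/((a+1)(s+1))}$ gives the bound $O(n^{-\rho(s,a)}\log^4n)$.

For rational $s$ and $a$, these bandwidths and rates belong to $\mathcal H$, up to asymptotic equivalence. Theorem 2.1 yields (2.4).

*Part (b).* We have $\mathcal P(s,a)\subset\mathcal P(s',a')$ whenever $s'\le s$ and $a'\le a$. Apply (c) to rational pairs increasing to $(s,a)$, and use the continuity of $\rho$.

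*Part (d).* The covariances at lag $t\ge1$ are now at most $C\min(h^2,t^{-2})$ in absolute value, so $v_n(h)\le Ch$. The bound (3.8) did not use rationality of $a$. Insert $h\sim(\log n/n)^{1/(2s+1)}$ in it. Its first two terms have the order in (2.5). The third is of smaller order, because $a>1+1/s$ is equivalent to $a/(a+1)>(s+1)/(2s+1)$. Theorem 2.1 completes the proof. ∎

**Proof of Theorem 2.3.** As is usual for individual lower bounds (see Antos, Györfi and Kohler [3]), we superpose perturbations at widely separated scales.

Given $(s,a)$ and a positive sequence $\eta=\eta_n\to0$, put

$$h=n^{-\rho(s,a)/s},\qquad\delta=\eta h^s,\qquad(p,q)=\begin{cases}(\delta h,\ n^{1/(a+1)}),&a\le1,\\(\eta h,\ h^{-1/a}),&a>1.\end{cases}\tag{3.9}$$

In both cases $q\le n$ and $pq^a=n\delta^2h^2/(pq)=\eta$, so (3.4) holds. Since $e^{-t/q}\le C(q/t)^a$, the sequence supplied by Lemma 3.4 satisfies

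$$\|\bar f-f\|_{s'}\le C\eta\quad(0<s'\le s),\qquad\bar\alpha(t)\le\alpha(t)+C\eta t^{-a}.\tag{3.10}$$

If $a\le1$, then $p=\delta h$. In that case either (I) holds and $\bar f=f$, or (II) holds and $\bar\alpha\le\alpha$.

*Part (a).* Take $\eta_n=(b_nn^{\rho(s,a)})^{1/2}$, so that $\delta/b_n\to\infty$. Let $X^{[0]}$ be an independent standard normal sequence, and let $n_0=1$. Obtain $X^{[k]}$ from $X^{[k-1]}$ by Lemma 3.4, with the parameters (3.9) at a sample size $n_k>n_{k-1}$. Denote its density and mixing coefficients by $f^{[k]}$ and $\alpha_k$, and the parameters by $\delta_k$ and $p_k$. By (3.10), and because $p,\delta\to0$, we can take $n_k$ so large that

$$\|f^{[k]}-f^{[k-1]}\|_s\le2^{-k},\qquad\alpha_k(t)\le\alpha_{k-1}(t)+2^{-k}t^{-a},\qquad\delta_k\ge8k\,b_{n_k},\tag{3.11}$$

and

$$2p_kn_{k-1}\le2^{-k}/8,\qquad\|f^{[k]}-f^{[k-1]}\|\le2^{-k}\delta_i/8\quad(1\le i<k).\tag{3.12}$$

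Since $\sum p_k<\infty$, each coordinate $X_i^{[k]}$ is almost surely constant for large $k$. Call its limit $X_i$. The finite-dimensional laws converge in total variation, so $(X_i)$ is strictly stationary. By (3.11), its density is the uniform limit $f$ of the $f^{[k]}$, and $\|f\|_s<\infty$. The bound $\alpha_k(t)\le t^{-a}$ passes to the limit for events depending on finitely many coordinates, and then to all events by approximation. Hence $(X_i)\in\mathcal P(s,a)$.

By (3.12), the first $n_k$ coordinates of $X$ and $X^{[k]}$ differ with probability at most $1/8$, and $\|f-f^{[k]}\|\le\delta_k/8$. For the limit sequence, Lemma 3.4 and (3.11) therefore give

$$P\{\|\tilde f_{n_k}-f\|\ge k\,b_{n_k}\}\ge P\{\|\tilde f_{n_k}-f\|\ge\delta_k/8\}\ge\tfrac18$$

for every $k$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/8$. This proves (2.6).

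*Part (b).* We repeat the construction, and choose along the way nested closed rectangles $Q_k$ of pairs $(s,a)$, each with nonempty interior. Start with $Q_0=[1,2]\times[\frac14,\frac12]$.

Let $(s^*,a^*)$ be the centre of $Q_{k-1}$. Since $\rho$ is continuous and strictly increasing in each variable, there are closed rectangles with nonempty interior,

$$Q^{\rm I}\subset Q_{k-1}\cap\{a\le a^*\},\qquad Q^{\rm II}\subset Q_{k-1}\cap\{s\le s^*\},$$

on each of which the minimum of $\rho$ exceeds $\rho(s^*,a^*)$. Fix them before choosing $n_k$.

Use (3.9) for the pair $(s^*,a^*)$, with $\eta=1/\log n$. Since $\lambda_n=n^{o(1)}$, the ratio $\delta/(\lambda_nn^{-\rho(s,a)})$ tends to infinity uniformly on both rectangles. Apply Lemma 3.4 with a large $n_k$. Let $Q_k=Q^{\rm I}$ in case (I), and $Q_k=Q^{\rm II}$ in case (II).

In case (I) the density is unchanged, and (3.10) controls the mixing coefficients for every $a\le a^*$. In case (II) the mixing coefficients do not increase, and (3.10) controls the density for every $s\le s^*$. So for $n_k$ large enough, (3.12) holds, and (3.11) holds for every $(s,a)\in Q_k$ with $b_n=\lambda_nn^{-\rho(s,a)}$. Choose $(s,a)\in\bigcap_kQ_k$ and pass to the limit as in (a).

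*Part (c).* Apply Lemma 3.4 once to $X^{[0]}$, using (3.9) for the pair $(s_2,a_1)$ and $\eta=1/\log n$. For large $n$, case (I) gives a standard normal marginal and $\bar\alpha(t)\le t^{-a_1}$, and we take $i=1$. Case (II) gives an independent sequence with $\|\bar f\|_{s_2}$ bounded in $n$, and we take $i=2$. In either case the error is at least $n^{-\rho(s_2,a_1)}/(4\log n)$ with probability at least $1/4$. The claim follows because $\rho(s_2,a_1)<\min_i\rho(s_i,a_i)$. ∎

**Proof of Theorem 2.4.** We have

$$H_n^*-H=\frac{f_n^*-f}{1-F_n}+\frac{f\,(F_n-F)}{(1-F_n)(1-F)}.$$

By (3.7), the denominators are eventually bounded away from zero on $(-\infty,x_0]$. The error there is thus $O(\|f_n^*-f\|+\|F_n-F\|)$, which proves consistency.

For sequences in $\mathcal P(s,a)$, apply Lemma 3.3 with $h=\infty$, $q_n\asymp n^{1/(a+1)}$ and $v_n(\infty)\le C\sum_{t\le q_n}t^{-a}$. It shows that $\|F_n-F\|$ is $O(\sqrt{\log n/n})$ if $a>1$, and $O(n^{-a/(a+1)}\log^4n)$ if $a\le1$. These bounds are of smaller order than the corresponding rates in Theorem 2.2. ∎

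## 4 Conclusions

A regularised Cauchy-transformation estimator, tuned from the data alone, attains the optimal almost sure exponent for every Hölder order and every polynomial strong mixing rate. The gain comes from the selection rule, and the ordinary kernel estimator shares it. The logarithmic bounds (2.4) hold for rational parameters, and no estimator extends them to all real ones.

We do not claim that the powers of $\log n$ in (2.4) are optimal, and we do not treat densities with jumps. The results are asymptotic: by Theorem 2.3(c), the sample size at which the rates take effect cannot in general be controlled uniformly over the classes.
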